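\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\begin{document}

\title{High-multiplicity packing of identical unimodal bar charts is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Packing identical bar charts}
\institute{}
\maketitle

\begin{abstract}
In the Bar Charts Packing Problem, charts with $b$ bars each must be placed in a strip of given height and minimum length. We study instances with $d$ types of charts, where the heights and the numbers of copies are written in binary. For $b=1$ this is bin packing, which is solvable in polynomial time for every fixed $d$. We prove that the problem is PSPACE-complete for $d=1$ and a (large) constant $b$, even if the only chart is unimodal. It is also PSPACE-complete for $b=2$ and a (large) constant $d$, even if all charts are non-increasing. In both cases it is PSPACE-hard to find the minimum length $OPT$ within an additive error $OPT^{1-\varepsilon}$, for every fixed $\varepsilon\in(0,1)$. In contrast, polynomial time suffices for the error $b-1$ with one monotone chart, and for the error $\varepsilon\cdot OPT$ with fixed $d$, $b$ and $\varepsilon$.
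\end{abstract}

\section{Introduction}
The development of an oil or gas field consists of projects with known production profiles. The planner chooses the year in which each project starts, and the total production of every year is capped. Erzin et al.\ \cite{Erzin20,Erzin20a,Erzin20b} introduced the Bar Charts Packing Problem (BCPP) as a model of this task. A typical profile rises to a peak and then declines. We ask how hard the task is in what looks like its simplest case, when all projects have the same profile of this kind and their duration is a constant.

In packing terms, a bar chart with $b$ bars, or $b$-BC, is a sequence of $b$ heights. Its bars go into $b$ consecutive cells of a horizontal strip. The bars in one cell are stacked and must not exceed the height of the strip. The goal is to use as few cells as possible.

Most of the known results concern 2-BCs that are listed one by one. Erzin, Melidi, Nazarenko and Plotnikov obtained the length $2\cdot OPT+1$ in general \cite{Erzin20a}, and the ratio $3/2$ for big charts, which have a bar higher than half of the strip \cite{Erzin20b}. The latter estimate was improved to $16/11$ \cite{ErzinShenmaier} and then to $4/3\cdot OPT+2/3$ \cite{Erzin23}. The lower bounds quoted in \cite{Erzin20b} are inherited from the Bin Packing Problem (BPP), which is the case $b=1$. They do not show what is lost by linking neighboring bins.

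The hardness of the BPP comes from the variety of items. Suppose that there are $d$ types of items and that their multiplicities are written in binary. Eisenbrand and Shmonin showed that the BPP remains in NP under this encoding \cite{ES06}. Goemans and Rothvoss solved it in polynomial time for every fixed $d$ \cite{GR20}. We show that, unless NP${}={}$PSPACE, neither result extends to bar charts. With all numbers in binary, the BCPP is PSPACE-complete
\begin{itemize}
\item for copies of \emph{one} unimodal chart with a constant number of bars (Theorem~\ref{t1});
\item for non-increasing charts with \emph{two} bars and a constant number of types (Theorem~\ref{t2}).
\end{itemize}
Both cases remain PSPACE-hard if an additive error $OPT^{1-\varepsilon}$ is allowed, for any fixed $\varepsilon\in(0,1)$. The two constants are very large. The binary encoding is essential: for fixed $d$ and $b$, dynamic programming takes time polynomial in the number of charts.

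To our knowledge, no hardness result was known for the BCPP with both $d$ and $b$ bounded. Kouteck\'y and Zink proved NP-hardness of scheduling and cutting stock problems with a few item types, but with many kinds of machines or bins \cite{KZ20}. Allen and Iacono proved NP-hardness of packing identical polygons with many vertices \cite{AI12}. PSPACE-completeness of periodic optimization problems goes back to Orlin \cite{Orlin81} and was recently shown for pinwheel scheduling \cite{Pinwheel}. There the number of variables per period, or of tasks, grows with the input. In Theorem~\ref{t1} each cell has one variable and one inequality, and the inequality is the same in all cells and has boundedly many terms.

We borrow several ideas. Minsky stored a tape in integer registers \cite{Minsky67}. Gottesman and Irani passed the input to a fixed translation-invariant system through a single number \cite{GI13}. Ben-Amram, Genaim and Masud simulated counter programs by linear constraints on consecutive integer vectors \cite{BGM12}. Writing several equations as the digits of one is standard since Karp \cite{Karp72}. The new step is to make a single unimodal chart both store the registers and enforce the program.

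Section~2 states the problem. Section~3 describes a fixed program that moves tokens between registers, and Section~4 turns it into a game on a circle. Section~5 builds a chart whose densest packings play this game. Section~6 transfers the result to 2-BCs. Section~7 gives the tractable cases that delimit the two theorems, and Section~8 lists open questions.

\section{Formulation of the problem}
We scale the heights to integers and denote the height of the strip by $H$. A $b$-BC is a vector $h=(h_0,\ldots,h_{b-1})$ of integers with $1\le h_u\le H$.

\begin{definition}
A BC is \emph{unimodal} if $h_0\le\ldots\le h_k\ge\ldots\ge h_{b-1}$ for some $k$. It is \emph{monotone} if it is non-increasing or non-decreasing, and \emph{big} if $h_u>H/2$ for some $u$.
\end{definition}

An instance consists of $H$, the $b$-BCs $h^1,\ldots,h^d$, and their multiplicities $n_1,\ldots,n_d$, all in binary. Let $x_{ij}\in\Z_{\ge0}$ be the number of charts of type $i$ that start in cell $j$. The charts fit in $L$ cells if there are such numbers, equal to zero outside $1\le j\le L-b+1$, with
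\begin{equation}\label{ip}
\sum_j x_{ij}=n_i\quad\text{for all }i,\qquad
\sum_{i=1}^d\sum_{u=0}^{b-1}h^i_u\,x_{i,j-u}\le H\quad\text{for all }j.
\end{equation}
The double sum is the \emph{load} of cell $j$. The least such $L$ is $OPT$, and the decision problem asks whether $OPT\le L$. It belongs to PSPACE. Indeed, one can guess the $x_{ij}$ from left to right, keeping only $j$, the last $b$ columns and the remaining multiplicities, and then apply Savitch's theorem \cite{Savitch70}. For $d=1$ we omit the index $i$.

\begin{definition}
Let $d=1$. A \emph{periodic packing} is a periodic sequence $(x_j)_{j\in\Z}$ of non-negative integers in which all loads are at most $H$. Its \emph{density} is the mean value of $x_j$. The supremum of the densities is denoted by $\rho$.
\end{definition}

\begin{lemma}\label{l1}
Let $d=1$ and $N=(H+1)^b$. The density $\rho$ is attained with a period at most $N$, and
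\[
n/\rho\le OPT\le n/\rho+N+b .
\]
\end{lemma}
\begin{proof}
Form a digraph whose vertices are the windows $(x_{j-b+1},\ldots,x_j)$ with load at most $H$ and whose arcs shift a window by one cell. It has at most $N$ vertices, and its closed walks are the periodic packings. A closed walk splits into simple cycles, one of which is at least as dense as the walk. This proves the first claim.

Repeating an optimal packing of $n$ charts gives $n/OPT\le\rho$. Conversely, take a packing of density $\rho$ and period $T\le N$. At least $n$ charts start in $\lceil n/(\rho T)\rceil$ consecutive periods, and they occupy at most $n/\rho+T+b$ cells. \qed
\end{proof}

The following inequality turns a small relative gap into a large additive one.

\begin{property}\label{gap}
Let $0<\varepsilon<1$, $G\ge1$, $L_0\ge(4G)^{2/\varepsilon}$ and $L=L_0+G$. Then $L+L^{1-\varepsilon}<L_0(1+1/G)$.
\end{property}
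Indeed, $G\le L_0/(16G)$ and $L^{1-\varepsilon}\le 2L_0/L_0^{\varepsilon}\le L_0/(8G)$.

\section{Program $\Pi$}
We use a model of computation in which tokens are never created or destroyed. The tokens are kept in four registers, each of which has an old and a new copy. The \emph{move} $u\to v$ takes one token from the old copy of register $u$ to the new copy of register $v$.

\begin{definition}
An \emph{operation} consists of at most one \emph{opening move} and a set of \emph{batches}. A batch is a non-empty list of moves, and no move occurs twice in the description of an operation. An \emph{execution} begins with empty new copies. It performs the opening move, if there is one, and then any sequence of batches, with repetitions allowed. Every move must find a token, and the old copies must be empty at the end. The new copies then become the old ones.
\end{definition}

\begin{definition}
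A \emph{program} is a finite directed multigraph without loops in which every arc carries an operation. A \emph{run} is a walk in this graph together with successive executions of its operations. It may start at any vertex and with any distribution of the tokens.
\end{definition}

\begin{lemma}\label{l2}
There is a program $\Pi$ for which the following question is PSPACE-hard: given $c\ge3$ in binary, does $\Pi$ have an infinite run with $c-1$ tokens?
\end{lemma}
\begin{proof}
Let $R_u$ be the number of tokens in register $u$. Register 4 is a pool of spare tokens. For $u\le3$ we use the following operations.
\begin{center}
\begin{tabular}{lll}
\hline
Effect & Opening move & Batches\\
\hline
$R_u:=R_u+1$ & $4\to u$ & $(v\to v)$ for all $v$\\
$R_u:=R_u-1$ & $u\to4$ & $(v\to v)$ for all $v$\\
$R_u:=2R_u$ & none & $(u\to u,\ 4\to u)$, and $(v\to v)$ for $v\ne u$\\
$R_u:=R_u/2$ & none & $(u\to u,\ u\to4)$, and $(v\to v)$ for $v\ne u$\\
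check $R_u=0$ & none & $(v\to v)$ for $v\ne u$\\
restart & none & $(v\to1)$ for all $v$\\
\hline
\end{tabular}
\end{center}
Each of the first four can be executed exactly when its result is a non-negative integer and the pool has enough tokens. The fifth can be executed exactly when $R_u=0$. The last puts all tokens in register 1.

By padding, some PSPACE-complete language of binary words is decided by a Turing machine in linear space. Store the two halves of its tape as the binary digits of $R_1$ and $R_2$ \cite{Minsky67}. The first five operations suffice to push and pop digits and to detect the ends of the tape.

Hence there is a fixed graph of operations on $R_1,R_2$, with an initial vertex and a different accepting vertex, that behaves as follows. Let $\bar w$ be the number with binary expansion $1w1$, and start with $R_1=2^\nu\bar w$ and $R_2=0$. The graph first halves $R_1$ until it is odd and then simulates the machine on $w$. Given enough spare tokens, it can reach the accepting vertex if and only if $w$ is accepted. The simulation then takes $2^{O(|w|+1)}$ operations and uses numbers bounded by $2^{O(|w|+1)}$.

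Subdivide every arc, keep its operation on the first half, and put $R_3:=R_3+1$ on the second half. Add a restart arc from the accepting vertex to the initial one. This is $\Pi$. For a word $w$ put $c-1=2^\nu\bar w$, where $\nu$ is a sufficiently large constant multiple of $|w|+1$.

Suppose that $w$ is accepted, and start at the initial vertex with all tokens in register 1. The first halving puts half of them in the pool, which is enough for the rest of the computation. The restart restores the initial state, so the run continues forever.

Conversely, $R_3$ grows between restarts and is bounded by $c$. Therefore an infinite run has infinitely many restarts. Its part between two consecutive restarts is an accepting computation on $w$. \qed
\end{proof}

\section{Token game}
The next model has neither registers nor states. Fix a positive integer $a$, and put
\[
D=2a,\qquad m=2a+1,\qquad S=mD .
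\]
Fix also a set $\F\subseteq\{-D,\ldots,D\}^m$ of \emph{forbidden words}.

\begin{definition}
Let $c$ tokens lie on the sites of the circle $\Z_p$. A \emph{play} is a sequence of steps given by integers $y_i$. Step $i$ moves a token from site $y_i\bmod p$, which must have one, to the next site. The differences $y_{i+1}-y_i$ are the \emph{jumps}. The play is \emph{regular} if
\begin{itemize}
\item[(R1)] all jumps lie in $[-D,D]$;
\item[(R2)] no $m$ consecutive jumps form a forbidden word;
\item[(R3)] for every $i$, site $(y_i-a)\bmod p$ is empty after step $i$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l3}
There are $a$ and $\F$, depending only on $\Pi$, such that the following holds for all $p\ge2S$ and $c\ge2$.
\begin{itemize}
\item[(a)] If $\Pi$ has an infinite run with $c-1$ tokens, then there is a regular play $(y_i)_{i\in\Z}$ with mean jump $1/c$ whose jumps, residues $y_i\bmod p$ and token placements are periodic.
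\item[(b)] Every regular play $y_1,\ldots,y_I$ satisfies $y_I-y_1\le I/c+2p$.
\item[(c)] If there is an infinite regular play $y_1,y_2,\ldots$, then $\Pi$ has an infinite run with $c-1$ tokens.
\end{itemize}
\end{lemma}
\begin{proof}
Tokens can only go forward, so the registers will travel too. One extra token, the \emph{pilot}, stays ahead of them. When it advances, rule (R3) checks that nothing was left behind.

\emph{Symbols.} For every arc $e$ of $\Pi$ introduce one symbol for each move of its operation, and one \emph{closing} symbol. A \emph{record} of $e$ consists of the opening move (if any), a sequence of batches, and the closing symbol. We require it to contain at least one move. A \emph{text} is a concatenation of records along a walk. A symbol \emph{may follow} another if it does so in some text.

Every symbol has a unique place in the description of $\Pi$, and this place determines what may come next. Consider a sequence in which each symbol may follow the previous one. Its part after a closing symbol, up to and including the next closing symbol, is therefore a record. The arcs of consecutive records form a walk.

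\emph{Encoding.} Give the pairs (vertex $q$, register $u$) distinct powers of two $o(q,u)$, all less than an integer $\omega$. Number the arcs $e=1,\ldots,E$, and put $\Delta_e=2\omega e$ and $a=2\omega(E+1)$.

We describe the encoding on the line $\Z$, using an integer $f$ called the \emph{frame}. At vertex $q$, register $u$ is the site $f+o(q,u)$, and the pilot is at $f+a$. The \emph{trip} from $y$ to $y'>y$ is the sequence of steps $y,y+1,\ldots,y'-1$. It changes the number of tokens only at $y$ and $y'$. The symbols of an arc $e=(q,q')$ are encoded as follows:
\begin{itemize}
\item the move $u\to v$ is the trip from $f+o(q,u)$ to $f+\Delta_e+o(q',v)$;
\item the closing symbol is the trip from $f+a$ to $f+\Delta_e+a$, after which the frame becomes $f+\Delta_e$.
\end{itemize}
The trips of moves stay in $[f,f+a)$, and all trips stay in $[f,f+2a)$. Thus a text gives a sequence of steps with jumps in $[-D,D]$, which we call its \emph{trace}. Let $\F$ consist of the words of length $m$ that occur as consecutive jumps in no trace.

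All trips are shorter than $a$, and the length of a trip determines its symbol. Indeed, the length differs from $\Delta_e$ by less than $\omega$, which determines $e$. The difference is zero for the closing symbol. For a move it is a difference of two distinct powers of two, since $q\ne q'$, and it determines both powers.

Call a jump different from 1 a \emph{break}. In a trace no trip starts where the previous one ends, because two closing symbols are never adjacent. So the breaks are exactly the jumps between trips. The value of a break depends only on the two symbols that it separates.

\emph{Proof of (a).} An infinite run contains a cycle of states. Place the registers and the pilot as above, and follow the trace of this cycle forever in both directions. Rules (R1) and (R2) hold by definition.

All tokens lie in $[f,f+2a)$. During a move, the site $y_i-a$ lies in $[f-a,f)$ and is empty. During a closing trip it lies in $[f,f+\Delta_e)$, which is empty because the old registers have been emptied. Since $p\ge3a$, rule (R3) also holds on the circle.

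One cycle translates the whole placement along the line, so $p$ cycles restore it on the circle. Each step increases the sum of the $c$ positions by one. Hence the mean jump is $1/c$.

\emph{Decoding.} Consider a regular play with at least $m$ jumps. By (R2), any $a$ consecutive jumps contain a break. So any three consecutive breaks lie within $m$ consecutive jumps, and these jumps occur in a trace. It follows that, after removing at most $a$ steps from each end, the play consists of trips of symbols, each of which may follow the previous one. The breaks have the correct values, so the frame evolves as described above from some initial value $f_0$.

Just before the first of these trips, lift the tokens from the circle to $[f_0,f_0+p)$. We claim that they always lie in $[f,f+p)$, where $f$ is the current frame. While this holds, the steps act on the lifted tokens as they would on the line, because the trips stay in $[f,f+2a)$. During a closing trip, (R3) shows that the sites $f,\ldots,f+\Delta_e-1$ are empty, and the trip does not touch them. Thus the claim holds for the new frame too.

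\emph{Proof of (b).} With fewer than $m$ jumps, $y_I-y_1\le S$. Otherwise let $f$ be the last frame. Each token started below $f_0+p$ and has reached at least $f$, so $c(f-f_0-p)\le I$. The removed steps contribute at most $2aD\le S$. Therefore
\[
y_I-y_1\le f-f_0+2a+S\le I/c+2p .
\]

\emph{Proof of (c).} The sum of the positions grows without bound, so the frame does too. Consider a moment just after a closing trip at which $f\ge f_0+p$. All tokens are at sites $\ge f$, and these sites were empty when the tokens were lifted. The closing trips so far have the total effect of moving one token from $f_0+a<f$ to $f+a$. The other trips all started below $f$, and those that ended at a site $\ge f$ ended in the current registers.

So at every such moment there is one token at $f+a$, and the other $c-1$ are in the registers. The record between two consecutive such moments empties the old registers and fills the new ones, and hence is an execution. These executions form an infinite run. \qed
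\end{proof}

\section{Identical charts}
The construction can be pictured as $c$ crews, each of which starts a chart once in $p$ cells. A crew is a token, and its site is the residue of its starting cells. If a crew is delayed by one cell, then its token advances by one site. The chart will have $p$ high bars followed by a long low tail. The high bars limit the number of crews. The tail forces delays from time to time, and it permits long intervals between delays only if they form a regular play.

Take $a,D,m,S$ and $\F$ from Lemma~\ref{l3}, and number the forbidden words $1,\ldots,F$. Put
\[
p=(2S+1)(F+2),\qquad \ell=(4m+9)p+D,\qquad b=(m+1)\ell+p-1 .
\]
These numbers are absolute constants.

We first express the rules of the game by a sum. Split $\Z_p$ into $F+2$ arcs of $2S+1$ sites with centers $r_\varphi=-a+\varphi(2S+1)$, $\varphi=0,\ldots,F+1$. Define $g_0,\ldots,g_m:\Z_p\to\Z$ as follows.
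\begin{itemize}
\item $g_0(r_0)=1$, $g_0(r_\varphi)=0$ for $1\le\varphi\le F$, $g_0(r_{F+1})=-2m$, and $g_0=2$ elsewhere.
\item For $k\ge1$, $1\le\varphi\le F$ and $|\sigma|\le S$, put $g_k(r_\varphi+\sigma)=2$ unless $\sigma$ is the sum of the last $k$ letters of word $\varphi$.
\item $g_1(r_{F+1}+\sigma)=2m+2$ for $|\sigma|\le D$.
\item All other values of $g_1,\ldots,g_m$ are zero.
\end{itemize}
For a word of $m$ residues modulo $p$, let $\sigma_k$ be the sum of its last $k$ letters ($\sigma_0=0$), and put
\[
V(r)=\sum_{k=0}^m g_k(r+\sigma_k),\qquad r\in\Z_p .
\]
We call a residue \emph{small} if it has a representative in $[-D,D]$, and we identify it with that representative.

\begin{lemma}\label{l4}
If the last letter is not small, then $V(r)\le0$ for some $r$. If all letters are small and the word is forbidden, then also $V(r)\le0$ for some $r$. If all letters are small and the word is not forbidden, then $V(-a)=1$ and $V(r)\ge2$ for all $r\ne-a$.
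\end{lemma}
\begin{proof}
In the first case $V(r_{F+1})\le-2m+2m=0$. Now let all letters be small. Then $|\sigma_k|\le S$, so $r_\varphi+\sigma_k$ stays in the arc of $r_\varphi$. This gives $V(r_0)=1$ and $V(r_{F+1})=2$. The sums $\sigma_k$ determine the word. Hence, for $1\le\varphi\le F$, we have $V(r_\varphi)=0$ if the word is number $\varphi$, and $V(r_\varphi)\ge2$ otherwise. At the remaining sites $V\ge g_0=2$. \qed
\end{proof}

Given $c\ge3$, put
\[
\beta_0=2(m+1)^2m\ell c,\qquad \beta_k=2(m+1)(m+1-k)\ \ (1\le k\le m),
\]
and $\theta=\beta_0+\ldots+\beta_m$. Since $g_0\ge-2m$ and $0\le g_k\le2m+2$ for $k\ge1$, every $r$ satisfies
\begin{equation}\label{mono}
\beta_0+g_0(r)\ge2(m+1)^2\ge\beta_1+g_1(r)\ge\ldots\ge\beta_m+g_m(r)>0 .
\end{equation}
Define the weights
\[
\gamma(u)=\beta_k+g_k(u\bmod p),\quad k=\lfloor u/\ell\rfloor,\qquad\text{for }1\le u<(m+1)\ell .
\]
Put $\gamma(u)=0$ for $u<0$ and for $u\ge(m+1)\ell$, and finally $\gamma(0)=c\sum_{u\ge1}\gamma(u)$. The last sum contains a term $\beta_0+2$ and a term at least $\beta_k$ for each $k\ge1$, so $\gamma(0)\ge\theta+2$. Let $\Gamma=\sum_u\gamma(u)$. The strip and the chart are
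\begin{equation}\label{chart}
\begin{gathered}
H=c^2\Gamma-c(\theta+1),\\
h_0=c\gamma(0)+1,\qquad h_v=c\sum_{u=v-p+1}^{v}\gamma(u)\quad(1\le v<b).
\end{gathered}
\end{equation}
We have $1\le h_v\le c\Gamma+1\le H$ and $H=O(c^4)$.

\begin{property}\label{uni}
The chart (\ref{chart}) is unimodal.
\end{property}
Indeed, $h_1-h_0=c\gamma(1)-1>0$, and $h_v-h_{v-1}=c(\gamma(v)-\gamma(v-p))$ for $v\ge2$. This is positive for $v<p$. For $v\ge p$ it is non-positive, by (\ref{mono}) and the choice of $\gamma(0)$.

For a sequence $x$ of non-negative integers put
\[
s_j=c-(x_j+x_{j-1}+\ldots+x_{j-p+1}),\qquad \Phi_j=\sum_u\gamma(u)s_{j-u}.
\]
The load of cell $j$ is $x_j+c^2\Gamma-c\Phi_j$. It is at most $H$ if and only if
\begin{equation}\label{key}
x_j\le c\,(\Phi_j-\theta-1).
\end{equation}
If $x$ is periodic and $\bar s$ is the mean of $s_j$, then the density of $x$ is $(c-\bar s)/p$. Put
\[
\mu=\ell-D+\frac1c,\qquad \rho_0=\frac{c-1/\mu}{p}.
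\]

\begin{lemma}\label{l5}
If $\Pi$ has an infinite run with $c-1$ tokens, then the chart (\ref{chart}) has a periodic packing of density $\rho_0$.
\end{lemma}
\begin{proof}
Take the play from Lemma~\ref{l3}(a), and perform step $i$ at time $t_i=y_i+i(\ell-D)$. Then $t_i\equiv y_i\pmod p$. The differences $t_{i+1}-t_i$ lie in $[\ell-2D,\ell]$ and have mean $\mu$. Let $x_j$ be the number of tokens at site $j\bmod p$ after all steps with $t_i\le j$. This sequence is periodic, and $0\le x_j\le c$.

Site $r$ can lose a token only at times congruent to $r$, and gain one only at times congruent to $r-1$. So for $j-p<j'\le j$, site $j'$ still holds $x_{j'}$ tokens after time $j$, with one exception: a step at time $j$ adds a token to site $j-p+1$. There are $c$ tokens in all. Thus $s_j=1$ at the times $t_i$, and $s_j=0$ otherwise. In particular, the density is $\rho_0$.

It remains to check (\ref{key}). If $j=t_i$, then $\Phi_j\ge\gamma(0)\ge\theta+2$. Let $t_i<j<t_{i+1}$ and $r=(j-t_i)\bmod p$, and form $\sigma_k$ and $V$ from the $m$ jumps that precede step $i$. For $0\le k\le m$, the number $j-t_{i-k}$ lies in $[1,(k+1)\ell)$ and is congruent to $r+\sigma_k$. By (\ref{mono}),
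\[
\gamma(j-t_{i-k})\ge\beta_k+g_k(r+\sigma_k),
\]
and so $\Phi_j\ge\theta+V(r)$. If $r\ne-a$, then $V(r)\ge2$ by Lemma~\ref{l4}. If $r=-a$, then $V(r)=1$, and $x_j=0$ by (R3). In both cases (\ref{key}) holds. \qed
\end{proof}

\begin{lemma}\label{l6}
For the chart (\ref{chart}) we have $\rho\le\rho_0$. If $\rho=\rho_0$, then $\Pi$ has an infinite run with $c-1$ tokens.
\end{lemma}
\begin{proof}
Let $x$ be a periodic packing of density $\rho$. By (\ref{key}), $\Phi_j\ge\theta+1$ for all $j$. We always have $s_j\le c$. If $s_j\le-1$ for some $j$, then $\Phi_j\le-\gamma(0)+c\sum_{u\ge1}\gamma(u)=0$, which is impossible. Hence all $s_j$ are non-negative, and not all are zero.

\emph{Tokens.} At time $j$ put $x_{j'}$ tokens on site $j'\bmod p$ for $j-p<j'\le j$, and $s_j$ more tokens on site $j+1$. This gives $c$ tokens. Since $x_j=x_{j-p}+s_{j-1}-s_j$, the placement at time $j$ arises from that at time $j-1$ by moving $s_j$ tokens from site $j$ to site $j+1$.

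List the times of these steps as $\ldots\le t_0\le t_1\le\ldots$, repeating each $j$ exactly $s_j$ times. Call $\tau_i=t_{i+1}-t_i$ a \emph{gap}. The mean gap is $1/\bar s$, and we must compare it with $\mu$.

Every gap is at most $\ell$. Otherwise take $j=t_i+\ell<t_{i+1}$. Only the terms with $u\ge\ell$ contribute to $\Phi_j$, and (\ref{mono}) gives $\Phi_j\le m\ell\cdot2(m+1)^2\cdot c=\beta_0\le\theta$. We call a gap \emph{long} if it is at least $\ell-4p$, and \emph{short} otherwise.

\emph{Long gaps enforce the rules.} Suppose that $\tau_{i-m-1},\ldots,\tau_i$ are long. Form $V$ from the residues of $\tau_{i-m},\ldots,\tau_{i-1}$. Given $r\in\Z_p$, choose $j\equiv t_i+r\pmod p$ with
\[
4p(m+1)\le j-t_i<4p(m+1)+p\le\ell-4p .
\]
Then $t_i<j<t_{i+1}$, and $k\ell\le j-t_{i-k}<(k+1)\ell$ for $0\le k\le m+1$. Exactly the steps $i-m,\ldots,i$ contribute to $\Phi_j$, and $\Phi_j=\theta+V(r)$. Now (\ref{key}) shows that $V(r)\ge1$. It also shows that if $V(r)=1$, then site $t_i+r$ is empty after step $i$.

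Consider any $J$ consecutive long gaps, numbered $\tau_1,\ldots,\tau_J$. The last paragraph applies for $m+2\le i\le J$. By Lemma~\ref{l4}, the gaps $\tau_{m+1},\ldots,\tau_{J-1}$ have small residues, which we denote by $\delta_i\in[-D,D]$. Apply the same lemma for $2m+1\le i\le J$. It shows that the word $\delta_{i-m}\ldots\delta_{i-1}$ is not forbidden and that site $t_i-a$ is empty after step $i$. Thus the steps $2m+1,\ldots,J$ form a regular play with $y_i\equiv t_i\pmod p$ and jumps $\delta_i$.

\emph{Short gaps do not pay.} For $2m+1\le i<J$ we have $\tau_i\le\ell-D+\delta_i$, because the two sides are congruent modulo $p$ and $\tau_i\le\ell<\ell-D+\delta_i+p$. By Lemma~\ref{l3}(b), the sum of $\tau_i-\mu$ over these $i$ is at most $2p+1$. There are at most $2m+1$ other gaps among $\tau_1,\ldots,\tau_J$, and each exceeds $\mu$ by at most $D$. Hence, for every $J$,
\begin{equation}\label{excess}
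\sum_{i=1}^J(\tau_i-\mu)\le2p+1+(2m+1)D\le3p .
\end{equation}
A short gap has $\tau_i-\mu<D-4p<-3p$. If short gaps exist, group each of them with the long gaps that follow it. By (\ref{excess}), the mean gap is then less than $\mu$, and $\rho<\rho_0$.

If all gaps are long, then letting $J\to\infty$ in (\ref{excess}) gives $\rho\le\rho_0$. In this case we also have an infinite regular play, and Lemma~\ref{l3}(c) gives the required run. \qed
\end{proof}

\begin{theorem}\label{t1}
There is a constant $b$ such that the BCPP for $n$ copies of one unimodal $b$-BC, with all numbers in binary, is PSPACE-complete. For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish such instances with $OPT\le L$ from those with $OPT>L+L^{1-\varepsilon}$. Computing the maximum density $\rho$ of such a chart is also PSPACE-hard.
\end{theorem}
\begin{proof}
Given $c$, we compute the chart (\ref{chart}) and the fraction $\rho_0=P/Q$ in time polynomial in $\log c$. By Lemmas~\ref{l2}, \ref{l5} and~\ref{l6}, it is PSPACE-hard to decide whether $\rho=\rho_0$ or $\rho<\rho_0$.

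Take $n=RP$ for a positive integer $R$, and apply Lemma~\ref{l1}. If $\rho=\rho_0$, then $OPT\le RQ+N+b$. If $\rho<\rho_0$, then $\rho\le\rho_0-1/(NQ)$, because the denominator of $\rho$ is at most $N$. In this case
\[
OPT\ge n/\rho\ge RQ\Bigl(1+\frac1{NP}\Bigr).
\]
Put $G=NP+b$ and $R=(4G)^{\lceil2/\varepsilon\rceil}$. These numbers have $O(\log c)$ digits. Property~\ref{gap} with $L_0=RQ$ gives the stated gap. Membership in PSPACE was shown in Section~2. \qed
\end{proof}

Consequently, unless P${}={}$PSPACE, no polynomial algorithm computes a number between $OPT$ and $OPT+OPT^{1-\varepsilon}$ for these instances. Unless NP${}={}$PSPACE, packings of this quality do not always have descriptions of polynomial size that can be verified in polynomial time.

\section{Two-bar charts}
We now trade the number of bars for the number of types.

\begin{theorem}\label{t2}
There is a constant $d$ such that the BCPP for $d$ types of non-increasing 2-BCs, with all numbers in binary, is PSPACE-complete. For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish such instances with $OPT\le L$ from those with $OPT>L+L^{1-\varepsilon}$.
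\end{theorem}
\begin{proof}
Take $b,h,H,N$ and $\rho_0=P/Q$ from the proof of Theorem~\ref{t1}.

\emph{A linear system.} Put $M=H+NP$ and $K=(M+1)^{b+2}$. Consider sequences of vectors $v_j=(\xi_j^0,\ldots,\xi_j^{b-1},\eta_j,\zeta_j)\in\{0,\ldots,M\}^{b+2}$ whose consecutive terms satisfy
\begin{equation}\label{sys}
\begin{gathered}
\xi^u_j=\xi^{u-1}_{j-1}\quad(1\le u<b),\\
\sum_uh_u\xi_j^u+\eta_j=H,\qquad \zeta_j=\zeta_{j-1}+Q\xi_j^0-P .
\end{gathered}
\end{equation}
If $\rho=\rho_0$, then (\ref{sys}) has a periodic solution. To obtain it, take a densest packing of period at most $N$ and put $\xi_j^u=x_{j-u}$. Then $\zeta$ is periodic and varies by at most $NP$, so we can choose its minimum to be zero.

Conversely, a solution with $K+1$ terms repeats a vector and thus gives a periodic solution. Then $x_j=\xi_j^0$ is a periodic packing. Summing the last equation over a period shows that its density is $\rho_0$. So if $\rho<\rho_0$, there is no solution with $K+1$ terms.

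Write (\ref{sys}) as $A'v_j+B'v_{j-1}=e$, and let $\mathbf 1$ be the all-ones vector. We pass to vectors $z_j=(z_j^0,\tilde z_j)$ with coordinates
\[
z_j^i\in\{-M_i,-M_i+2,\ldots,M_i\},\qquad M_0=1,\quad M_1=\ldots=M_{b+2}=M,
\]
and to the equations
\[
z^0_j=z^0_{j-1},\qquad A'\tilde z_j+B'\tilde z_{j-1}=z_j^0\bigl(2e-M(A'+B')\mathbf 1\bigr).
\]
They have the homogeneous form $Az_j+Bz_{j-1}=0$. Their solutions are exactly the sequences $z_j=\pm(1,\,2v_j-M\mathbf 1)$, where $v$ solves (\ref{sys}) and the sign is the same for all $j$.

\emph{The charts.} Let $A_i,B_i$ be the columns of $A,B$, let $\mathbf u_i$ be the unit vectors ($0\le i\le b+2$), and put $\mathbf M=(M_0,\ldots,M_{b+2})$ and $W=\sum_iM_i$. There are $d=2b+6$ types $(i,\pm)$. To the first bar of $(i,\pm)$, to its second bar and to the strip we assign, respectively, the vectors
\[
(3,\ \mathbf u_i,\ 0,\ \pm A_i),\qquad(1,\ 0,\ \mathbf u_i,\ \pm B_i),\qquad(4W,\ \mathbf M,\ \mathbf M,\ 0).
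\]
Let $C$ be the largest absolute value of their entries, and let $\Lambda=5C^2$. The vector $(\alpha_0,\ldots,\alpha_q)$ stands for the height $\sum_k\alpha_k\Lambda^{q-k}$. Denote the height of the strip by $H'$.

Each height differs from $\alpha_0\Lambda^q$ by at most $\Lambda^q/2$. Hence all heights are positive and at most $H'$, the charts are non-increasing, and a cell holds at most $8W+1\le3C$ bars.

Call a cell \emph{full} if its load is $H'$. For such a cell, subtract the vector of the strip from the sum of the vectors of its bars. The difference stands for the height zero, and its entries are less than $\Lambda$ in absolute value. Its last non-zero entry would have to be divisible by $\Lambda$, so the difference is the zero vector.

Let $x^\pm_{ij}$ charts of type $(i,\pm)$ start in cell $j$, and put $z_j^i=x^+_{ij}-x^-_{ij}$. We have shown that cell $j$ is full if and only if
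\[
x^+_{ij}+x^-_{ij}=x^+_{i,j-1}+x^-_{i,j-1}=M_i\ \text{ for all }i,\qquad Az_j+Bz_{j-1}=0 .
\]

\emph{The gap.} Let $R$ be a multiple of $K$, and take $RM_i$ copies of each type $(i,\pm)$. The total height of all bars is $2RH'$.

Suppose that $\rho=\rho_0$, and let $(z_j)_{j\in\Z}$ be a periodic solution. For $j=1,\ldots,R$ start $(M_i\pm z_j^i)/2$ charts of type $(i,\pm)$ in cell $j$. These charts fit in $R+1$ cells, since they are a part of an infinite arrangement whose cells are all full. Do the same with $-z$ in the next $R+1$ cells. All charts are now used, so $OPT\le2R+2$.

Suppose that $\rho<\rho_0$. Then no $K$ consecutive cells are all full, since they would give a solution with $K+1$ terms. A cell that is not full wastes at least one unit of height. Therefore $H'\cdot OPT\ge2RH'+\lfloor OPT/K\rfloor$, and
\[
OPT\ge2R\Bigl(1+\frac1{KH'}\Bigr).
\]
It remains to apply Property~\ref{gap} with $G=KH'$, $R=(4G)^{\lceil2/\varepsilon\rceil}$ and $L_0=2R$. All numbers have $O(\log c)$ digits. \qed
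\end{proof}

\section{Tractable cases}
The chart (\ref{chart}) is very close to non-increasing: its peak satisfies $h_{p-1}\le c\Gamma<(1+1/c)h_0$. This small rise cannot be avoided, as the next statement shows. Identical jobs with a monotone profile are studied by Guo, Wu and Yiu \cite{GWY26}. The argument is the classical cycle lemma, and we include it only for comparison.

\begin{proposition}
For copies of one monotone $b$-BC, with arbitrary $b$, one can compute in polynomial time the density $\rho$ and a description of a packing of length at most $OPT+b-1$.
\end{proposition}
\begin{proof}
By symmetry, let $h$ be non-increasing. Put $h_b=0$, $\lambda_k=h_{k-1}-h_k\ge0$ and $\Psi(r)=\sum_{k=1}^b\lambda_k\lceil kr\rceil$. If $X_j$ are the partial sums of $x$, then the load of cell $j$ is $\sum_k\lambda_k(X_j-X_{j-k})$.

In a periodic packing of density $r$, choose $j$ to maximize $X_j-rj$. Then $X_j-X_{j-k}\ge\lceil kr\rceil$ for all $k\ge1$, so $\Psi(r)\le H$. Conversely, for $X_j=\lceil jr\rceil$ all loads are at most $\Psi(r)$. Thus $\rho$ is the largest $r$ with $\Psi(r)\le H$. It is a fraction with denominator at most $b$, and $b$ binary searches find it.

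With $X_j=\lceil j\rho\rceil$, at least $n$ charts start in the cells $1,\ldots,\lceil n/\rho\rceil$. By Lemma~\ref{l1}, $\lceil n/\rho\rceil\le OPT$. \qed
\end{proof}

For the second statement we use two results that hold in every fixed dimension. Integer programs can be solved in polynomial time \cite{Lenstra83}. Given two rational polytopes, one can find in polynomial time a multiset of integer points of the first whose sum lies in the second, or decide that there is none \cite{GR20}.

\begin{proposition}
Let $d$ and $b$ be fixed. If all charts are big, then $OPT$ can be computed in polynomial time. For arbitrary charts and every fixed $\varepsilon>0$, a description of a packing of length at most $(1+\varepsilon)OPT$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
For big charts $x_{ij}\le1$, so the digraph of feasible windows of $b$ columns has at most $2^{db}$ vertices. A packing in $L$ cells is a closed walk with $L+1$ arcs through the zero window that starts $n_i$ charts of each type $i$. Try each strongly connected subgraph containing the zero window as the set of arcs used. The multiplicities of its arcs must be positive, conserve flow and give the totals $n_i$. Minimizing their sum is an integer program of fixed dimension.

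For arbitrary charts let $k=\lceil2b/\varepsilon\rceil$. If $OPT\le2(k+b)/\varepsilon$, then (\ref{ip}) has fixed dimension and can be solved exactly. Otherwise call a \emph{block} a feasible choice of charts starting in $k$ consecutive cells. Blocks are the integer points of a polytope of dimension $dk$. We append a coordinate equal to 1 to count them, and use \cite{GR20} with binary search to find the fewest blocks that together contain all charts. There are at most $\lceil OPT/k\rceil$ of them. Placed side by side, they take at most $(k+b)(OPT/k+1)\le(1+\varepsilon)OPT$ cells. \qed
\end{proof}

\section{Conclusion}
Bounding the number of types makes bin packing polynomial, but it does not do the same for bar charts unless P${}={}$PSPACE. With heights and multiplicities in binary, packing is PSPACE-complete for one unimodal chart with a constant number of bars, and for a constant number of types of non-increasing two-bar charts. In both cases, for every fixed $\varepsilon\in(0,1)$, the additive error $\varepsilon\cdot OPT$ is attainable in polynomial time and the error $OPT^{1-\varepsilon}$ is PSPACE-hard.

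We made no attempt to reduce the constants. It remains open what is the least number of bars for which one chart is hard, and what is the least number of types for which two-bar charts are hard.

\end{document}
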